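# Non-stationary Bandit Convex Optimization: All Window Lengths at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing algorithms for non-stationary Bandit Convex Optimization guarantee optimal adaptive regret only on windows of the length for which they are tuned. We ask how many window lengths a single algorithm can serve. We answer this for smooth and strongly convex losses in dimension $d$, an oblivious adversary, and comparators in the interior of the domain. Up to logarithms, the Pareto-optimal regret curves are exactly
$$B\mapsto\min\{B,\ d\sqrt B+\varepsilon B+d/\varepsilon\},\qquad \varepsilon\in(0,1],$$
where $B$ is the window length. The best previous guarantee has $d^2/\varepsilon$ in place of $d/\varepsilon$. In particular, one polynomial-time algorithm, making one query in each of $T$ rounds, has regret $\widetilde O(d\sqrt B+\sqrt T)$ on every window. Strong adaptivity, usually regarded as impossible with bandit feedback, is therefore attainable if and only if $T\lesssim d^4$. The factor $d$ that we gain is lost if the adversary may react to the learner. On some domains it is also lost if comparators may lie on the boundary.

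## 1 Introduction

A learner in a changing environment rarely knows how long current conditions will last, so it needs guarantees on short and long stretches of time together. We study this requirement in Bandit Convex Optimization (BCO). An adversary fixes losses $f_1,\dots,f_T$ in advance. In round $t$ the learner picks $z_t$ in a compact convex set $\Theta\subset\mathbb R^d$, pays $f_t(z_t)$, and sees only $y_t=f_t(z_t)+\xi_t$.

Write $\Theta_\rho=\{x:x+\rho\mathbb B^d\subseteq\Theta\}$ and fix a margin $r>0$. The worst-case *adaptive regret* of an algorithm on windows of length at most $B$ is
$$R^{\rm ada}(B,T)=\sup_{f_{1:T}}\ \max_{|J|\le B}\ \max_{u\in\Theta_{2r}}\ \mathbb E\sum_{t\in J}\big(f_t(z_t)-f_t(u)\big),\tag{1}$$
where $J$ ranges over intervals of $[T]$.

Liu et al. [13] derive their switching, dynamic and path-length bounds from adaptive regret. For smooth and strongly convex losses, the analysis of their algorithm TEWA-SE with exploration radius $\sqrt\varepsilon$ gives
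$$R^{\rm ada}(B,T)\lesssim\psi_\varepsilon(B):=\varepsilon B+d^2/\varepsilon .\tag{2}$$
This matches the minimax rate $d\sqrt B$ only when $B$ is of order $d^2/\varepsilon^2$. Yet TEWA-SE already keeps experts at every time scale, and $B$ enters it only through the radius. This suggests a question:

> *Which curves $B\mapsto R^{\rm ada}(B,T)$ can a single algorithm achieve, and at how many window lengths can it be optimal?*

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbb B^d$ is the unit ball, and $\Pi_X$ is the projection onto $X$. We write $a\wedge b=\min(a,b)$. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$. The constants $c,C>0$ may change between lines and depend only on the parameters $\alpha,\beta,\sigma,D,r$ below.

**Assumptions.** Each $f_t:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth, with $|f_t|\le1$ on $\Theta$. The domain has diameter at most $D$, and $r\le1$ satisfies $\Theta_{2r}\ne\emptyset$. The noise variables are $\sigma$-sub-Gaussian, and the noise sequence is independent of the learner's internal randomness. The learner knows $T,\alpha,\beta,\sigma,D,r$.

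The restriction $u\in\Theta_{2r}$ has no effect when the best point of each window is at distance at least $2r$ from the boundary. It replaces the assumption in [13] that the minimizer of each loss lies in $\Theta$. Theorem 4 shows that our result would be false under that assumption alone.

### 1.1 Main contributions

Our main result is that the optimal curves are $B\wedge\phi_\varepsilon(B)$, where
$$\phi_\varepsilon(B):=d\sqrt B+\varepsilon B+d/\varepsilon .$$
The three terms are the costs of learning a minimizer, of constant exploration, and of noticing a change. Theorem 1 attains every such curve in polynomial time. Theorem 2 shows that the curve of every algorithm dominates one of them.

The improvement over (2) comes from the fact that noticing a change is $d$ times cheaper than locating the new minimizer. The difficulty is to use this against arbitrary loss sequences, which can provoke exploration and then withdraw its benefit.

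Theorems 3 and 4 show that neither obliviousness nor the margin can be dropped. Table 1 also reports the *price of strong adaptivity*,
$$\mathsf P(T,d)=\inf_{\text{algorithms}}\ \max_{B\le T}\ \frac{R^{\rm ada}(B,T)}{B\wedge d\sqrt B}.$$

**Table 1.** Rates for $T\ge d^2$, without logarithms. All curves are capped at $B$.

| Setting | Regret curve | Price of strong adaptivity |
|---|---|---|
| Previous upper bound [13] | $\varepsilon B+d^2/\varepsilon$ | at most $(T/d^2)^{1/6}$ |
| **Theorems 1 and 2 (tight)** | $d\sqrt B+\varepsilon B+d/\varepsilon$ | $1+(T/d^4)^{1/6}$ |
| Reactive adversary, Theorem 3 (tight) | $\varepsilon B+d^2/\varepsilon$ | $(T/d^2)^{1/6}$ |
| All comparators, worst domain, Theorem 4 | at least $\varepsilon B+d^2/\varepsilon$ | at least $(T/d^2)^{1/6}$ |

### 1.2 Related work

*Adaptive regret* was introduced by Hazan and Seshadhri [12]. Daniely et al. [7] obtain near-optimal regret at all window lengths under full information. They also prove that this is impossible for multi-armed bandits as $T\to\infty$. Lu et al. [14] recover it by allowing extra queries that incur no loss. We keep the one-query model, for which the closest result is (2). Our lower bound sharpens the argument of [7], which hides a change in a poorly explored window, by tracking the dimension.

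*Switching regret with an unknown number of switches* is a related goal. For finitely many arms, Marinov and Zimmert [15] show that optimal adaptation fails against reactive adversaries. Qian and Wei [16] and Zhang [24] give positive results against oblivious ones. Switching regret lets a gain on one window offset a loss on another, so these guarantees do not control (1). Randomly started exploration phases, which we also use, appear in [4, 21, 24].

*Detection is easier than estimation* for linear measurements [3], and Foster et al. [9] use a gap of this kind for model selection in stochastic contextual bandits. Our detector is a norm sketch in the style of [1]. Discarding a sketch once it has influenced the output is the idea behind sketch switching [5].

Our aggregation rule is the tilted average of [18, 20, 23], as used in [13]. We combine it with a fixed-point step as in [10] and a boundary correction as in [6]. The property that we monitor, a small sum of gradients, is called *gradient equilibrium* by Angelopoulos et al. [2]. They show that it neither implies nor follows from low regret.

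## 2 The TEWA-SA algorithm

We call the algorithm Tilted Exponentially Weighted Average with Sketched Alarms (TEWA-SA). By padding the loss sequence, we may assume that $T$ is a power of two. Put $\ell=1+\log_2T$ and $\phi=\phi_\varepsilon$.

If $\phi(T)>r^2T$, then $\phi(B)>r^2B$ for all $B\le T$, and the trivial bound $2B$ is already good enough. We therefore assume $\phi(T)\le r^2T$, which implies $\varepsilon\le r^2$ and $d\le T$. Set
$$X=\Theta_r,\quad K=\tfrac1r+\beta(D+1),\quad \lambda=\tfrac\alpha{40},\quad M=1+2\sigma\sqrt\ell,\quad m=32\ell,\quad A=C_0\ell^6,$$
$$\eta(s)=\frac{c_0s}{dM^2},\qquad c_0=\min\Big\{\frac\lambda8,\ \frac\lambda{4K^2},\ \frac1{4K(D+1)}\Big\},$$
where $C_0$ is a sufficiently large constant. Fix any $x^\circ\in X$.

**Intervals and segments.** For $0\le j<\ell$, level $j$ partitions $[T]$ into consecutive *dyadic intervals* of length $2^j$. Let $\phi_j=\phi(2^j)$ and $\varepsilon_j=\phi_j/2^j\ge\varepsilon$. A level is *monitored* if $\varepsilon_j\le r^2$. The top level is always monitored.

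Each dyadic interval $I$ of a monitored level is cut online into *segments*. When its $k$-th segment opens, the segment is declared *active* with probability $p_k=2^{k-\ell}$, and *passive* otherwise.

- An active segment raises the squared exploration radius to at least $\varepsilon_j$. It lasts until $I$ ends.
- A passive segment estimates the norm of the accumulated gradient. It lasts until it raises an alarm or $I$ ends.

Since $p_\ell=1$, an interval has at most $\ell$ segments.

**Design of the experts.** Every segment carries a *mean expert* $e$ with rate $\eta_e=\eta(\varepsilon)$. It proposes the average $a_{t,e}$ of the learner's earlier centers $x_s$ in that segment, or $x^\circ$ in the segment's first round. Its deviation is $v_{t,e}=x_t-a_{t,e}$.

An active segment of level $j$ also carries a *shift expert* with rate $\eta_e=\eta(\varepsilon_j)$. Its deviation $v_{t,e}\in\mathbb B^d$ starts at $0$. After the $n$-th round of the segment it becomes
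$$v_{t+1,e}=\Pi_{\mathbb B^d}\Big(v_{t,e}+\frac{\hat g_t-2Kv_{t,e}}{2Kn}\Big),\tag{3}$$
where $\hat g_t$ is the gradient estimate of Algorithm 1. Each expert is born with weight $1$. While its segment is open, its weight follows
$$W_{t+1,e}=W_{t,e}\exp\big(\eta_e\langle\hat g_t,v_{t,e}\rangle-2\lambda\eta_e\|v_{t,e}\|^2\big).\tag{4}$$
With sums over the experts of open segments, the center $x_t$ and the boundary correction $\nu_t$ are
$$\tilde x_t=\frac{\sum_{\rm mean}\eta_eW_{t,e}a_{t,e}-\sum_{\rm shift}\eta_eW_{t,e}v_{t,e}}{\sum_{\rm mean}\eta_eW_{t,e}},\qquad x_t=\Pi_X(\tilde x_t),\qquad \nu_t=K\frac{\tilde x_t-x_t}{\|\tilde x_t-x_t\|}.\tag{5}$$
We set $\nu_t=0$ if $\tilde x_t\in X$.

---

**Algorithm 1: TEWA-SA.** For $t=1,\dots,T$:

1. Open a segment at every monitored level that has none. A new passive segment draws independent uniform unit vectors $\omega_1,\dots,\omega_m$ and sets counters $Y_1=\dots=Y_m=0$.
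2. Compute $x_t$ and $\nu_t$ by (5). Let $h_t^2$ be the maximum of $\varepsilon$ and of the $\varepsilon_j$ over levels whose open segment is active.
3. Draw independently and uniformly a bit $\chi_t$, a unit vector $\zeta_t$, a sign $s_t$, and a pair $(j_t,i_t)\in\{0,\dots,\ell-1\}\times[m]$.
4. If $\chi_t=1$, query $z_t=x_t+h_t\zeta_t$. If $\chi_t=0$ and level $j_t$ has an open passive segment, query $z_t=x_t+\sqrt\varepsilon\,s_t\omega_{i_t}$, using that segment's directions. Otherwise query $z_t=x_t$.
5. Set $\hat g_t=\nu_t+\chi_t(2d/h_t)y_t\zeta_t$, and apply (3) and (4).
6. In each open passive segment, of level $j$ say, add to each $Y_i$ the quantity
$$\langle\nu_t,\omega_i\rangle+\mathbf 1\{\chi_t=0,\ (j_t,i_t)=(j,i)\}\,2\ell m\,s_ty_t/\sqrt\varepsilon .$$
If the segment has now lasted $n$ rounds, put $\hat\gamma=\sqrt{d/n}\,\max_i|Y_i|$. Raise an alarm if $\hat\gamma\ge13\sqrt{\ell A\phi_j}$.
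7. Close every segment that has raised an alarm or whose interval ends at $t$.

---

A round takes $O(d\log^2T)$ arithmetic operations and one projection onto $X$.

**Paying for exploration.** The sum of gradients stays small on every segment. On passive segments the alarm enforces this, and on active segments the shift expert does. Together with the mean expert, this gives small regret against any comparator $u$, with a negative term $-\frac\alpha4\sum_t\|x_t-u\|^2$ to spare.

That term pays for the active segments. Suppose the centers stay close to $u$. Then an alarm can only end a segment that started where the gradients *at $u$* were about to accumulate. Such starting rounds are fixed in advance, and activating at one of them forces the centers away from $u$. Since $p_{k+1}=2p_k$, activating just after such a segment is at most twice as likely as activating at its start.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, TEWA-SA satisfies, simultaneously for all $B\in[T]$,*
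$$R^{\rm ada}(B,T)\le C\log^{10}(2T)\,\big(B\wedge\phi_\varepsilon(B)\big).$$

The proof is in Appendix B.

### 2.1 Lower bound

All our lower bounds use independent standard Gaussian noise and assume $\alpha\le1/16$ and $\beta\ge1/4$. Their constants are absolute.

**Theorem 2.** *Let $\Theta=\mathbb B^d$ and $r\le1/4$. Given any randomized algorithm, put $\varepsilon=R^{\rm ada}(T,T)/(2T)$. Then $\varepsilon\in(0,1]$ and, for all $B\in[T]$,*
$$R^{\rm ada}(B,T)\ge c\,\big(B\wedge\phi_\varepsilon(B)\big).$$

The proof is in Appendix C. In the hard instances, the best point of every window lies in $\frac14\mathbb B^d$.

### 2.2 Parameter-free guarantees

**Corollary 1.** *Let $T\ge d^2$.*

1. *With $\varepsilon=d/\sqrt T$, TEWA-SA satisfies $R^{\rm ada}(B,T)\lesssim d\sqrt B+\sqrt T$ for all $B$. More generally, for $B_0\in[d^2,T]$, the choice $\varepsilon=d/\sqrt{B_0}$ gives $R^{\rm ada}(B,T)\lesssim d\sqrt B$ for all $B\in[B_0/d^2,B_0]$.*
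2. *In the setting of Theorem 2, suppose that $R^{\rm ada}(B,T)\le Ld\sqrt B$ at two lengths $B_1<B_2$, where $B_1\ge CL^2d^2$. Then $B_2/B_1\le CL^4d^2$.*
3. *In the same setting, $\mathsf P(T,d)=\widetilde\Theta\big(1+(T/d^4)^{1/6}\big)$.*

One algorithm can thus be optimal over a range of window lengths of ratio $d^2$. Outside the regime where linear regret is optimal, no wider range is possible, up to logarithms. The proof is in Appendix D.

Summing the first bound over the constant pieces of a comparator sequence in $\Theta_{2r}$ gives switching regret $\widetilde O(d\sqrt{ST}+S\sqrt T)$ for an unknown number $S$ of pieces. For $S\le d^2$ this removes the term $d^{1/2}T^{3/4}$ that Bandit-over-Bandit tuning adds in [13].

## 3 Reactive adversaries and boundary comparators

Call an adversary *reactive* if $f_t$ may be a function of $(z_s,y_s)_{s<t}$. Let $R^{\rm ada}_{\rm re}$ denote (1) with the supremum taken over such adversaries.

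**Theorem 3.** *For every $\varepsilon\in(0,1]$, a variant of TEWA-SA satisfies $R^{\rm ada}_{\rm re}(B,T)\lesssim B\wedge\psi_\varepsilon(B)$ for all $B$. Conversely, in the setting of Theorem 2, every algorithm satisfies*
$$R^{\rm ada}_{\rm re}(B,T)\ge c\,\big(B\wedge\psi_\varepsilon(B)\big)\quad\text{for all }B\in[T],\qquad\text{where }\varepsilon=R^{\rm ada}_{\rm re}(T,T)/(2T).$$

The adversary in the lower bound subtracts from the signal whatever the learner has found out about it, so exploration never earns anything.

We now return to oblivious adversaries. Let $R^{\rm ada}_{\rm all}$ denote (1) with $u$ ranging over all of $\Theta$, and with the supremum restricted to losses whose global minimizers lie in $\Theta_{1/40}$.

**Theorem 4.** *For every sufficiently large $d$ there is a convex body $\Theta\subset\mathbb R^d$ of diameter at most $3$ on which, for every $T$, every algorithm satisfies*
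$$R^{\rm ada}_{\rm all}(B,T)\ge c\,\big(B\wedge\psi_\varepsilon(B)\big)\quad\text{for all }B\in[T],\qquad\text{where }\varepsilon=R^{\rm ada}_{\rm all}(T,T)/(2T).$$

At an interior point, the norm of the gradient certifies optimality, and a norm can be sketched. At the apex of a cone generated by a random code, testing optimality is as hard as learning the gradient. Both theorems are proved in Appendix C.

## 4 Conclusion

We have determined, up to logarithms, all achievable adaptive regret curves for smooth and strongly convex BCO with interior comparators. Tuning for the whole horizon costs only an additive $\widetilde O(\sqrt T)$ on shorter windows, whatever the dimension.

We have not optimized the logarithmic factors. Unlike TEWA-SE, our algorithm uses the value of $\alpha$. The curves for general convex losses remain open, as does a description of the domains on which boundary comparators can be included at no cost.

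## A Definitions and standard facts

A variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$. A function $f$ is $\beta$-smooth if its gradient is $\beta$-Lipschitz. It is $\alpha$-strongly convex if $f-\frac\alpha2\|\cdot\|^2$ is convex.

We use the following facts, in which $\zeta$ is uniform on the unit sphere and $\tilde\zeta$ is uniform on $\mathbb B^d$.

**(F1)** We have $\mathbb Ee^{\langle\zeta,v\rangle}\le e^{\|v\|^2/(2d)}$, $\ \mathbb E\langle\zeta,v\rangle^2=\|v\|^2/d$, and $\mathbb E\langle\zeta,v\rangle^4\le3\|v\|^4/d^2$.

**(F2)** If $\rho$ is odd and $L$-Lipschitz on the sphere, then $\mathbb P(|\rho(\zeta)|>xL/\sqrt d)\le2e^{-cx^2}$ [19, Theorem 5.1.4].

**(F3)** We have $\mathbb E[(d/h)f(x+h\zeta)\zeta]=\mathbb E\nabla f(x+h\tilde\zeta)$ [8].

**(F4)** Consider $\mu$-strongly convex losses with gradients bounded by $G$. Projected online gradient descent with step $1/(\mu k)$ in round $k$ has regret at most $G^2(1+\log n)/(2\mu)$ after $n$ rounds [11, Theorem 1].

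**(F5)** On a class of sets of VC dimension $V$, the expected uniform deviation of the empirical measure of $N$ independent samples is at most $C\sqrt{V/N}$ [19, Theorem 8.3.23]. The sets $\{q>0\}$, with $q$ in a $V$-dimensional vector space of functions, have VC dimension at most $V$.

## B Details and proofs for TEWA-SA

We first prove Theorem 1 from four lemmas, and then prove the lemmas. The constants $C$ do not depend on $C_0$, except in the final bound.

### B.1 Proof of Theorem 1

**Common setup.** The event $\max_t|\xi_t|>2\sigma\sqrt\ell$ has probability at most $1/T$, so it contributes at most $2$ to the regret. We condition on a noise sequence outside this event. The noise is then deterministic, and $|y_t|\le M$.

Draw in advance one set of directions $\omega^{j,p}_{1:m}$ for each level $j$ and each possible opening round $p$. Also draw independent uniform variables $U_{I,k}\in[0,1]$, and let the $k$-th segment of $I$ be active if $U_{I,k}\le p_k$. Let $\mathbb E_t$ denote expectation given all these variables and the draws of step 3 before round $t$. This information determines $x_t,\nu_t,h_t$, the open segments, and all $W_{t,e}$ and $v_{t,e}$.

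Convexity and $|f_t|\le1$ give $\|\nabla f_t\|\le1/r$ on $\Theta_{2r}$. By smoothness, $\|\nabla f_t\|\le K$ on $\Theta$. Define
$$g_t=\nabla f_t(x_t)+\nu_t,\qquad \bar g_t=\mathbb E_t\hat g_t .$$
By (F3),
$$\|\bar g_t-\nu_t\|\le K,\qquad\|g_t\|,\|\bar g_t\|\le2K,\qquad\|\bar g_t-g_t\|\le\beta h_t .\tag{6}$$

Fix $u\in\Theta_{2r}$. Since $x_t$ is a projection onto $X$ and $u\in X$, we have $\langle\nu_t,x_t-u\rangle\ge0$. If $\nu_t\ne0$, then $x_t\in\partial X$, and so $\|x_t-u\|\ge r$. With $\kappa=\beta+K/r$, it follows that
$$f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle-\tfrac\alpha2\|x_t-u\|^2,\qquad\|g_t-\nabla f_t(u)\|\le\kappa\|x_t-u\|.\tag{7}$$

For an interval $P$ and a segment $\mathcal S$, put
$$N_P=\sum_{t\in P}\|x_t-u\|^2,\qquad H_P=\sum_{t\in P}h_t^2,\qquad\Gamma_{\mathcal S}=\max_{P\text{ prefix of }\mathcal S}\frac1{|P|}\Big\|\sum_{t\in P}\bar g_t\Big\|^2 .$$

**Lemma 1 (Experts).** *With probability at least $1-C/T$, both of the following hold.*

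*(a) The mean expert $e$ of every segment $\mathcal S$ satisfies*
$$\sum_{t\in\mathcal S}\langle\bar g_t,v_{t,e}\rangle\le3\lambda\sum_{t\in\mathcal S}\|v_{t,e}\|^2+C\ell^2d/\varepsilon .$$

*(b) Every active segment $\mathcal S$ of level $j$ satisfies $\Gamma_{\mathcal S}\le C\ell^2d^2/\varepsilon_j$.*

**Lemma 2 (Alarms).** *If $C_0$ is large enough, then with probability at least $1-C/T$ every passive segment $\mathcal S$, of level $j$ say, satisfies both of the following.*

*(a) $\Gamma_{\mathcal S}\le C\ell A\phi_j+2\beta^2H_{\mathcal S}$.*

*(b) If $\mathcal S$ raises an alarm, then $\|\sum_{t\in\mathcal S}g_t\|\ge3\sqrt{A\phi_j|\mathcal S|}$.*

**Lemma 3 (Regret on a segment).** *On the event of Lemma 1, every segment $\mathcal S$ satisfies*
$$\sum_{t\in\mathcal S}\big(f_t(x_t)-f_t(u)\big)\le C\big(\ell\,\Gamma_{\mathcal S}+\ell^2d/\varepsilon+H_{\mathcal S}\big)-\tfrac\alpha4N_{\mathcal S}.$$

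**Lemma 4 (Cost of exploration).** *If $C_0$ is large enough, every interval $J$ satisfies*
$$\mathbb EH_J\le C\ell\,\phi(|J|)+(C\ell/A)\,\mathbb EN_J .$$

**Combining the lemmas.** Let $\mathcal E$ be the intersection of the events of Lemmas 1 and 2. Since $\phi_j^2\ge d^22^j$, we have $d^2/\varepsilon_j\le\phi_j$. Hence, for large $C_0$,
$$\Gamma_{\mathcal S}\le A\phi_j\quad\text{on $\mathcal E$, for every active segment $\mathcal S$ of level $j$.}\tag{8}$$

A dyadic interval $I$ of a monitored level has at most $\ell$ segments. On $\mathcal E$, Lemma 3, Lemma 2(a) and (8) therefore give
$$\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big)+\tfrac\alpha4N_I\le C\ell^3A\,\phi(|I|)+C\ell H_I .\tag{9}$$
The left side is always at most $C|I|$. So (9) also holds at unmonitored levels, where $|I|<\phi(|I|)/r^2$. For the same reason, $\mathcal E^c$ contributes at most $C$ to the expectation below.

Any window $J$ is a disjoint union of at most $2\ell$ dyadic intervals. The perturbation $z_t-x_t$ is conditionally centered and has norm at most $h_t$, so $\mathbb E_tf_t(z_t)\le f_t(x_t)+\beta h_t^2/2$. Summing (9) and then applying Lemma 4,
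$$\begin{aligned}\mathbb E\sum_{t\in J}\big(f_t(z_t)-f_t(u)\big)&\le C\ell^4A\,\phi(|J|)+C\ell\,\mathbb EH_J-\tfrac\alpha4\mathbb EN_J\\&\le C\ell^4A\,\phi(|J|)+\Big(\frac{C\ell^2}A-\frac\alpha4\Big)\mathbb EN_J .\end{aligned}$$
The last coefficient is negative for large $C_0$. Since $A=C_0\ell^6$ and the regret is also at most $2|J|$, the theorem follows. ∎

### B.2 Proof of Lemma 1

Let $\delta=T^{-6}$. Given $v$, put $V=\langle\hat g_t-\nu_t,v\rangle$, so that $|V|\le(2dM/h_t)|\langle\zeta_t,v\rangle|$. Let $V'$ be a conditionally independent copy of $V$. Jensen's inequality gives
$$\mathbb E_te^{s(V-\mathbb E_tV)}\le\mathbb E_t\cosh(s(V-V'))\le\mathbb E_t\cosh(2sV).$$
By (F1), the right side is at most $\exp(8s^2dM^2\|v\|^2/h_t^2)$. Every living expert has $\eta_e\le\lambda h_t^2/(8dM^2)$, and therefore
$$\mathbb E_t\exp\big(\pm\eta_e\langle\hat g_t-\bar g_t,v_{t,e}\rangle\big)\le\exp\big(\lambda\eta_e\|v_{t,e}\|^2\big).\tag{10}$$

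**The total weight is a supermartingale.** Let $b_e=\eta_e\langle\bar g_t,v_{t,e}\rangle$. Since $\eta_e\le c_0$ and $\|v_{t,e}\|\le D+1$, we have $|b_e|\le1/2$ and $b_e^2\le\lambda\eta_e\|v_{t,e}\|^2$. By (4) and (10),
$$\mathbb E_tW_{t+1,e}\le W_{t,e}\,e^{b_e-b_e^2}\le W_{t,e}(1+b_e).$$
By (5), the sum over living experts satisfies
$$\sum_eW_{t,e}b_e=\Big(\sum_{\rm mean}\eta_eW_{t,e}\Big)\langle\bar g_t,x_t-\tilde x_t\rangle\le0 .$$
The inequality holds because $\langle\nu_t,\tilde x_t-x_t\rangle=K\|\tilde x_t-x_t\|$ and $\|\bar g_t-\nu_t\|\le K$.

Index the $2\ell T$ potential experts by type, level and birth round. Give unborn experts weight $1$, and freeze the weights of dead ones. The total weight is then a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ no weight ever exceeds $2\ell T/\delta$. On that event, every expert $e$ and every prefix $P$ of its segment satisfy
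$$\sum_{t\in P}\big(\langle\hat g_t,v_{t,e}\rangle-2\lambda\|v_{t,e}\|^2\big)\le C\ell/\eta_e .\tag{11}$$

**Part (a).** By (10) and Ville's inequality, each potential mean expert satisfies, with probability at least $1-\delta$,
$$\sum_{t\in\mathcal S}\big(\langle\bar g_t-\hat g_t,v_{t,e}\rangle-\lambda\|v_{t,e}\|^2\big)\le\log(1/\delta)/\eta_e .$$
Add (11) and use $1/\eta_e\le C\ell d/\varepsilon$.

**Part (b).** For a prefix of length $n$ of an active segment of level $j$, let $G=\sum_t\bar g_t$ and $E=\sum_t(\hat g_t-\bar g_t)$. On this prefix $h_t^2\ge\varepsilon_j$. Apply the moment bound above to each coordinate of $E$, setting increments to zero when the segment is not open and active. For each level, opening round and $n$, this gives
$$\|E\|^2\le C\ell^2d^2n/\varepsilon_j$$
outside an event of probability $d\delta$.

Update (3) is gradient descent on the $2K$-strongly convex losses $w\mapsto K\|w\|^2-\langle\hat g_t,w\rangle$. Their gradients on $\mathbb B^d$ have norm at most $3K+2dM/\sqrt{\varepsilon_j}$. By (F4), (11) and $K\ge2\lambda$,
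$$\langle G+E,w\rangle-Kn\|w\|^2\le C\ell^2d^2/\varepsilon_j\qquad\text{for all }w\in\mathbb B^d .$$
Take $w=G/(2Kn)$, which lies in $\mathbb B^d$ by (6). The left side becomes
$$\frac{\|G\|^2+2\langle E,G\rangle}{4Kn}\ge\frac{\|G\|^2/2-2\|E\|^2}{4Kn},$$
which proves (b). The total failure probability is at most $C\ell T^2d\,\delta\le C/T$. ∎

### B.3 Proof of Lemma 2

Fix a level $j$, an opening round $p$, and a length $n\le2^j$ such that $P=[p,p+n-1]\subseteq[T]$. Write $\omega_i=\omega_i^{j,p}$ and $G=\sum_{t\in P}g_t$, and define
$$\rho(\omega)=\sum_{t\in P}\Big[\frac{f_t(x_t+\sqrt\varepsilon\,\omega)-f_t(x_t-\sqrt\varepsilon\,\omega)}{2\sqrt\varepsilon}-\langle\nabla f_t(x_t),\omega\rangle\Big].$$
All failure events below are intersected with the event that $P$ is a prefix of a passive segment of level $j$.

**Sampling error.** The conditional means of the increments of $Y_i$ sum to $\langle G,\omega_i\rangle+\rho(\omega_i)$. The centered increments, set to zero when the segment is not open and passive, are bounded by $4\ell mM/\sqrt\varepsilon$. By Azuma's inequality, with failure probability at most $\delta$ for each $i$,
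$$|Y_i-\langle G,\omega_i\rangle-\rho(\omega_i)|\le C\ell^3\sqrt{n/\varepsilon}.\tag{12}$$

**Independence of the directions.** Consider a *muted run* with the same randomness, in which a passive segment of level $j$ opened at round $p$ never raises an alarm. In that run, the directions $\omega^{j,p}_{1:m}$ affect only this segment's counters and the queries assigned to it. The answers to those queries enter neither $\hat g_t$ nor any other segment's counters. The losses and the noise are fixed. So the whole sequence $(x_t,\nu_t)$ of the muted run is independent of $\omega^{j,p}_{1:m}$.

The real run has the same values $(x_t,\nu_t)$ up to and including the last round of the segment. It therefore suffices to prove the next bounds in the muted run, where we may condition on $G$ and $\rho$.

The function $\rho$ is odd, and its gradient has norm at most $n\beta\sqrt\varepsilon$ on $\mathbb B^d$. By (F2) and (F1), with failure probability at most $2\delta$ for each $i$,
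$$|\rho(\omega_i)|\le Cn\sqrt{\ell\varepsilon/d},\qquad|\langle G,\omega_i\rangle|\le4\|G\|\sqrt{\ell/d}.\tag{13}$$
By (F1) and the Paley–Zygmund inequality, $|\langle G,\omega_i\rangle|\ge\|G\|/(2\sqrt d)$ with probability at least $3/16$. So this holds for some $i$, except with probability $(13/16)^m\le\delta$.

**Conclusion.** Put $\gamma=\|G\|/\sqrt n$, and note that $d/\varepsilon+\varepsilon n\le\phi_j$. The errors in (12) and (13), multiplied by $\sqrt{d/n}$, sum to at most $C\ell^3\sqrt{\phi_j}$. This is at most $\sqrt{A\phi_j}$ for large $C_0$. A union bound over $(j,p,n,i)$ shows that, with probability at least $1-C/T$, every prefix of every passive segment satisfies
$$\gamma/2-\sqrt{A\phi_j}\ \le\ \hat\gamma\ \le\ 4\sqrt\ell\,\gamma+\sqrt{A\phi_j}.$$

An alarm thus implies $\gamma\ge3\sqrt{A\phi_j}$, which is (b). Without an alarm, $\gamma\le28\sqrt{\ell A\phi_j}$. The round of the alarm increases $\gamma$ by at most $2K$. Finally, (6) and the Cauchy–Schwarz inequality give $\|\sum_{t\in P}(\bar g_t-g_t)\|^2\le\beta^2nH_{\mathcal S}$. Together these prove (a). ∎

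### B.4 Proof of Lemma 3

Number the rounds of $\mathcal S$ by $k=1,\dots,n$. Let $a_k$ and $v_k=x_k-a_k$ be the proposals and deviations of its mean expert, and let $G_k=\sum_{i\le k}\bar g_i$. The running mean satisfies $a_{k+1}=a_k+v_k/k$. Summation by parts gives
$$\sum_{k=1}^n\langle\bar g_k,x_k-u\rangle=\sum_{k=1}^n\langle\bar g_k,v_k\rangle+\langle G_n,a_{n+1}-u\rangle-\sum_{k=1}^n\frac{\langle G_k,v_k\rangle}k .\tag{14}$$
The usual recursion for the empirical variance gives
$$N_{\mathcal S}=n\|a_{n+1}-u\|^2+\sum_{k=1}^n\frac{k-1}k\|v_k\|^2 .$$
In particular, $n\|a_{n+1}-u\|^2\le N_{\mathcal S}$ and $\sum_k\|v_k\|^2\le D^2+2N_{\mathcal S}$. Since $\|G_k\|^2\le k\Gamma_{\mathcal S}$,
$$\langle G_n,a_{n+1}-u\rangle\le\frac{\Gamma_{\mathcal S}}{4\lambda}+\lambda N_{\mathcal S},\qquad\frac{|\langle G_k,v_k\rangle|}k\le\frac{\Gamma_{\mathcal S}}{4\lambda k}+\lambda\|v_k\|^2 .$$
With Lemma 1(a), the right side of (14) is at most $C(\ell\,\Gamma_{\mathcal S}+\ell^2d/\varepsilon)+9\lambda N_{\mathcal S}$. By (6),
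$$\langle g_k-\bar g_k,x_k-u\rangle\le\lambda\|x_k-u\|^2+\beta^2h_k^2/(4\lambda).$$
The claim now follows from (7), because $10\lambda=\alpha/4$. ∎

### B.5 Proof of Lemma 4

**One dyadic interval.** Fix an interval $I$ of a monitored level $j$. Call a round $p\in I$ *unbalanced* if some interval $P\subseteq I$ starting at $p$ satisfies
$$\Big\|\sum_{t\in P}\nabla f_t(u)\Big\|\ge2\sqrt{A\phi_j|P|}.$$
The set of unbalanced rounds is deterministic. Define the event
$$\mathcal B=\mathcal E^c\cup\{2\kappa^2(N_I+H_I)\ge A\phi_j\}.$$

Suppose that $\mathcal B$ does not occur. By (6), (7) and the Cauchy–Schwarz inequality, both $\sum_Pg_t$ and $\sum_P\bar g_t$ are at distance less than $\sqrt{A\phi_j|P|}$ from $\sum_P\nabla f_t(u)$, for every interval $P\subseteq I$. This has two consequences.

- By Lemma 2(b), every segment of $I$ that raises an alarm starts at an unbalanced round.
- By (8), an active segment of $I$ does not start at an unbalanced round. Here we use that it extends to the end of $I$.

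Let $\mathcal A_k$ be the event that $I$ has a $k$-th segment and that it is active. These events are disjoint. Let $\mathcal U_k$ be the event that $I$ has a $k$-th segment and that it starts at an unbalanced round. The two consequences give
$$\mathcal A_{k+1}\setminus\mathcal U_k\subseteq\mathcal B,\qquad\mathcal A_k\cap\mathcal U_k\subseteq\mathcal B .$$
The event $\mathcal U_k$ is independent of $(U_{I,k},U_{I,k+1})$. So for $k<\ell$,
$$\mathbb P(\mathcal A_{k+1}\cap\mathcal U_k)\le p_{k+1}\mathbb P(\mathcal U_k)=2p_k\mathbb P(\mathcal U_k)=2\,\mathbb P(\mathcal A_k\cap\mathcal U_k).$$
The probability $q_I$ that $I$ has an active segment therefore satisfies
$$q_I\le p_1+2\sum_{k<\ell}\mathbb P(\mathcal A_k\cap\mathcal U_k)+\sum_{k<\ell}\mathbb P(\mathcal A_{k+1}\setminus\mathcal U_k)\le\frac1T+3\,\mathbb P(\mathcal B).$$
By Markov's inequality and $\phi_j\le|I|$,
$$\phi_jq_I\le\frac{C|I|}T+\frac{6\kappa^2}A\,\mathbb E(N_I+H_I).\tag{15}$$

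**An arbitrary window.** The base radius contributes $\varepsilon|J|$ to $H_J$. An interval $I$ of level $j$ that has an active segment adds at most $\varepsilon_j|I\cap J|$.

At each level, at most two intervals meet $J$ without being contained in it. Each adds at most $\varepsilon_j(2^j\wedge|J|)\le\phi(|J|)$, because $\phi(n)$ increases and $\phi(n)/n$ decreases. For the intervals contained in $J$ we use $\varepsilon_j|I|=\phi_j$ and (15). Summing over levels,
$$\mathbb EH_J\le C\ell\,\phi(|J|)+\frac{6\kappa^2\ell}A\,\mathbb E(N_J+H_J).$$
For large $C_0$ we have $6\kappa^2\ell/A\le1/2$, and rearranging completes the proof. ∎

## C Proofs of Theorems 2, 3 and 4

Write $R(B)$ for the regret in the theorem under consideration, and put $\varepsilon=R(T)/(2T)\le1$. We read $1/0$ as $\infty$. The bounds below at $B=T$ then show that $\varepsilon>0$.

We use random instances, with comparators that depend only on the adversary's own randomness. Conditioning on that randomness shows that their expected regret on a window of length $B$ is at most $R(B)$.

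Two observations are common to all three proofs. First, cutting $[T]$ into at most $2T/B$ windows gives
$$R(B)\ge\varepsilon B.\tag{16}$$
Second, suppose that the regret of an instance against $u=0$ on $[T]$ is at least $\frac1{16}\mathbb E\sum_t\|z_t\|^2$. Then one of the first $\lfloor T/B\rfloor\ge T/(2B)$ consecutive blocks $J$ of length $B$ satisfies
$$\mathbb EQ\le64\varepsilon B,\qquad\text{where }Q=\sum_{t\in J}\|z_t\|^2 .\tag{17}$$

We write $f_\theta(z)=(\|z\|^2-2\langle\theta,z\rangle)/16$, and we use the following standard information bound.

**Lemma 5.** *Let $\theta$ be uniform on $\{\pm\tau/\sqrt k\}^k$. Let $\mathcal H_0$ be independent of $\theta$ and include the learner's randomness. In round $t$ the learner chooses $w_t\in\mathbb R^k$ as a function of the history $\mathcal H_{t-1}$. It observes $-\langle\theta,w_t\rangle/8+\xi_t$ plus a known function of $\mathcal H_{t-1}$. Put $\bar\theta_n=\mathbb E[\theta\mid\mathcal H_n]$ and $V=\mathbb E\sum_{t\le n}\|w_t\|^2$. Then*
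$$\mathrm I(\theta;\mathcal H_n)\le\frac{\tau^2V}{64k},\qquad\mathbb E\|\bar\theta_n\|^2\le\frac{\tau^4V}{32k^2}.$$

*Proof.* Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})=\frac{\tau^2}{32k}\,\mathbb E_\theta\sum_{t\le n}w_{t,i}^2 .$$
By convexity of the divergence,
$$\iota_i:=\mathrm I(\theta_i;\mathcal H_n\mid\theta_{-i})\le\frac{\tau^2}{64k}\,\mathbb E\sum_{t\le n}w_{t,i}^2 .$$
The coordinates of $\theta$ are independent, so $\mathrm I(\theta;\mathcal H_n)\le\sum_i\iota_i$ and $\mathrm I(\theta_i;\mathcal H_n)\le\iota_i$. Pinsker's inequality gives $\mathbb E\bar\theta_{n,i}^2\le2(\tau^2/k)\,\mathrm I(\theta_i;\mathcal H_n)$. Summing over $i$ proves both claims. ∎

### C.1 Proof of Theorem 2

In view of (16), it suffices to prove $R(B)\ge c(B\wedge d/\varepsilon)$ and $R(B)\ge c(B\wedge d\sqrt B)$.

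**The term $d/\varepsilon$.** Let $\mathbb P_0$ be the law when every loss is $f_0$, and choose $J$ by (17). Some coordinate $i$ satisfies $\mathbb E_0\sum_{t\in J}z_{t,i}^2\le64\varepsilon B/d$. Let $\mathbb P_1$ be the law when the losses on $J$ are replaced by $f_\theta$, where
$$\theta=\tau e_i,\qquad\tau^2=\frac1{16}\Big(1\wedge\frac d{\varepsilon B}\Big).$$
Up to the end of $J$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{\tau^2}{128}\,\mathbb E_0\sum_{t\in J}z_{t,i}^2\le\frac1{32}.$$
The inequalities of Markov and Pinsker give $\mathbb P_1(Q\le256\varepsilon B)\ge1/2$.

The regret on $J$ against $\theta$ equals $\frac1{16}\sum_{t\in J}\|z_t-\theta\|^2$. It is nonnegative and at least $\frac1{16}(\tau^2B/2-Q)$. Hence $R(B)\ge\tau^2B/64-8\varepsilon B$. With (16), this gives $9R(B)\ge\tau^2B/64$.

**The term $d\sqrt B$.** This is Shamir's bound [17], which we verify for our class. Let $\tau^2=\frac1{16}(1\wedge d/\sqrt B)$. Draw $\theta$ as in Lemma 5 with $k=d$, and use $f_\theta$ in every round. Put $Z=\mathbb E\sum_{t\le B}\|z_t-\theta\|^2$, so that $Z\le16R(B)$.

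Suppose that $Z\le\tau^2B$. Then $\mathbb E\sum_{t\le B}\|z_t\|^2\le4\tau^2B$, and Lemma 5 gives $\mathbb E\|\bar\theta_t\|^2\le\tau^2/2$ for $t\le B$. Therefore
$$Z\ge\sum_{t\le B}\mathbb E\|\bar\theta_{t-1}-\theta\|^2\ge\tau^2B/2 .$$
In either case, $R(B)\ge\tau^2B/32$. ∎

### C.2 Proof of Theorem 3

**Upper bound.** The claim is trivial unless $\varepsilon\le r^2$ and $d\le T$. Run Algorithm 1 with $\varepsilon_j=\varepsilon$ at all levels, and make every dyadic interval a single active segment.

Lemmas 1 and 3 only require $f_t$ to be determined before the draws of round $t$, so they remain valid. On the event of Lemma 1, they bound the regret of the centers on each dyadic interval $I$ by $C(\ell^3d^2/\varepsilon+\varepsilon|I|)$. Summing as in Appendix B.1 gives $R(B)\le C\ell^4\psi_\varepsilon(B)$.

**Lower bound.** Let $\tau^2=\frac1{16}\big(1\wedge\frac{d^2}{\varepsilon B}\big)$. For each full block of length $B$, draw an independent $\theta$ as in Lemma 5 with $k=d$. In round $t$ of that block, use the loss $f_{\theta-\bar\theta_{t-1}}$. In leftover rounds, use $f_0$. Bayes' formula computes $\bar\theta_{t-1}$ recursively from past queries and observations, so this is a reactive adversary.

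Since $\mathbb E\langle\theta-\bar\theta_{t-1},z_t\rangle=0$, we have $\mathbb Ef_t(z_t)=\mathbb E\|z_t\|^2/16\ge0$, while $f_t(0)=0$. Thus (17) holds for some block $J$. On this block, Lemma 5 gives
$$\mathbb E\|\bar\theta_{t-1}\|^2\le2\tau^4\varepsilon B/d^2\le\tau^2/2 .$$
The comparator $u=\theta/2$ therefore satisfies
$$16\,\mathbb Ef_t(u)=\tau^2/4-\big(\tau^2-\mathbb E\|\bar\theta_{t-1}\|^2\big)\le-\tau^2/4 .$$
Hence $R(B)\ge\tau^2B/64$. Together with (16), this proves the claim. ∎

### C.3 Proof of Theorem 4

**The domain.** Let $k=d-2$, and let $\pi$ be uniform on $\{\pm1/\sqrt k\}^k$. Put $N=\lceil e^{k/64}\rceil$. By (F5), this cube contains points $b_1,\dots,b_N$ whose empirical measure $\pi_1$ satisfies
$$|\pi_1(q>0)-\pi(q>0)|\le Cke^{-k/128}\quad\text{for every polynomial $q$ of degree at most 2.}\tag{18}$$
Let $\mathcal K$ be the convex hull of $\frac14\mathbb B^k$ and these points. Define
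$$\Theta=\{x=(x_1,x_2,x')\in\mathbb R\times\mathbb R\times\mathbb R^k:\ 0\le x_1\le1,\ |x_2|\le1,\ x'\in x_1\mathcal K\}.$$
This convex body has diameter at most $3$. It contains the balls of radius $1/20$ around $(\frac14,\pm\frac12,0)$.

**The losses.** Let $\tau^2=2^{-14}\big(1\wedge\frac{k^2}{\varepsilon B}\big)$. For $\omega$ in the cube and independent uniform signs $s_t$, put
$$F_\omega(x)=\frac{\|x\|^2+2\tau\,(x_1/4-\langle\omega,x'\rangle)}{16},\qquad f_t(x)=F_\omega(x)-\frac{s_t\,x_2(x_1+3/4)}{16}.$$
The Hessian of $f_t$ has eigenvalues in $[\frac1{16},\frac3{16}]$, and $|f_t|\le1$ on $\Theta$. Without the term in $\tau$, the minimizer of $f_t$ would be $(\frac14,\frac{s_t}2,0)$. That term moves it by at most $3\tau\le1/40$, so these losses are admissible.

The sign $s_t$ is independent of $z_t$ and of $\omega$. Expected regret against any comparator determined by $\omega$ may therefore be computed with $F_\omega$ in place of $f_t$.

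**A poorly explored block.** Call $\omega$ *typical* if $\max_i\langle\omega,b_i\rangle\le1/4$. By Hoeffding's inequality, this fails with $\pi$-probability at most $Ne^{-k/32}$, which tends to zero. For typical $\omega$ we have $F_\omega(x)\ge\|x\|^2/16$ on $\Theta$, and $F_\omega(0)=0$.

On each block, including the leftover one, draw an independent $\omega$ from $\pi$ conditioned on being typical. Choose $J$ by (17), and let $\mathcal Q=\{Q\le256\varepsilon B\}$. Keep the instance before $J$ unchanged, and write $\mathbb P_\mu$ for the law when the parameter of block $J$ is drawn from $\mu$. For large $k$, Markov's inequality gives
$$\mathbb P_\pi(\mathcal Q)\ge\tfrac34\,\pi(\text{typical})\ge\tfrac23 .$$

**The code cannot be told from the cube.** This step is a version of soft covering [22] that holds for all algorithms at once.

Stop the experiment on $J$ just before the first query that would push $Q$ above $256\varepsilon B$, and query $0$ from then on. Let $\mathcal H$ be the resulting history, including the learner's randomness, the signs, and everything before $J$. The event that no stop occurs is determined by $\mathcal H$, and it coincides with $\mathcal Q$. Lemma 5, applied to $\theta=\tau\omega$, gives under $\mathbb P_\pi$
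$$\mathrm I(\omega;\mathcal H)\le4\tau^2\varepsilon B/k\le2^{-12}k .$$

Let $\Lambda(\omega)$ be the likelihood ratio of $\mathcal H$ under the parameter $\omega$, relative to its law under $\mathbb P_\pi$. Put $L=e^{k/256}$. Under the joint law of $(\omega,\mathcal H)$, we have $\mathbb E\log\Lambda(\omega)=\mathrm I(\omega;\mathcal H)$ and $\mathbb E(\log\Lambda(\omega))_-\le1$. So for large $k$,
$$\mathbb P_\pi(\Lambda(\omega)>L)\le\frac{256\,(2^{-12}k+1)}k\le\frac1{12}.$$

For each fixed history, $\log\Lambda$ is a polynomial of degree at most two in $\omega$, because the noise is Gaussian. Integrating (18) over level sets shows that the integrals of $\Lambda\wedge L$ under $\pi_1$ and $\pi$ differ by at most $CLke^{-k/128}$. For large $k$ this is at most $1/12$. Therefore
$$\begin{aligned}\mathbb P_{\pi_1}(\mathcal Q)=\mathbb E_\pi\Big[\mathbf 1_{\mathcal Q}\int\Lambda\,d\pi_1\Big]&\ge\mathbb E_\pi\Big[\mathbf 1_{\mathcal Q}\int(\Lambda\wedge L)\,d\pi\Big]-\frac1{12}\\&\ge\mathbb P_\pi(\mathcal Q)-\mathbb P_\pi(\Lambda(\omega)>L)-\frac1{12}\ \ge\ \frac12 .\end{aligned}$$

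**The regret.** For $\omega=b_i$, the point $\frac38\tau(1,0,b_i)\in\Theta$ shows that $16\min_\Theta F_\omega\le-\tau^2/4$. On the other hand, for $x\in\Theta$,
$$16F_\omega(x)\ge-2\tau\|x\|\ge-\tau^2/8-8\|x\|^2 .$$
Hence $\sum_{t\in J}(F_\omega(z_t)-\min_\Theta F_\omega)$ is nonnegative and at least $\frac1{16}(\tau^2B/8-8Q)$. Taking expectations under $\mathbb P_{\pi_1}$ gives $R(B)\ge\tau^2B/256-64\varepsilon B$. With (16) and $k\ge d/2$, this proves the theorem. ∎

## D Proof of Corollary 1

**Part 1.** For $\varepsilon=d/\sqrt{B_0}$ and $B\le B_0$, we have $\phi_\varepsilon(B)\le2d\sqrt B+\sqrt{B_0}$. Apply Theorem 1.

**Part 2.** Theorem 2 gives $\varepsilon B_2\le CLd\sqrt{B_2}$ and $B_1\wedge d/\varepsilon\le CLd\sqrt{B_1}$. The assumption on $B_1$ forces the minimum to equal $d/\varepsilon$. Multiplying the two inequalities gives $\sqrt{B_2/B_1}\le CL^2d$.

**Part 3.** Theorem 2 always gives $\mathsf P(T,d)\ge c$. Windows with $B\le d^2$ contribute a ratio of at most $2$. If $T\le d^4$, Part 1 covers all other windows.

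Now let $T>d^4$ and $\varepsilon_*=(d/T)^{1/3}$. For $B\ge d^2$, the inequality $B\wedge d/\varepsilon_*\le\sqrt{Bd/\varepsilon_*}$ gives
$$\frac{B\wedge\phi_{\varepsilon_*}(B)}{d\sqrt B}\le1+\frac{\varepsilon_*\sqrt T}d+\frac1{\sqrt{d\varepsilon_*}}=1+2\Big(\frac T{d^4}\Big)^{1/6}.$$
With Theorem 1, this proves the upper bound.

For the lower bound, take $\varepsilon$ from Theorem 2. If $\varepsilon\ge\varepsilon_*$, use $B=T$. Otherwise use $B=\lfloor d/\varepsilon_*\rfloor\in[d^2,T]$, where the regret is at least $cB$. In both cases the ratio is at least $c(T/d^4)^{1/6}$. ∎

The other prices in Table 1 follow from the same computation, with $d^2/\varepsilon$ in place of $d/\varepsilon$ and with $\varepsilon_*=(d^2/T)^{1/3}$.
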